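# Stationary sequences in single-load truss topology optimization: C- and M-stationary limits without constraint qualifications

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider the minimum weight design of a truss under stress constraints and frictionless unilateral contact. Evgrafov and Patriksson approximated this problem by allowing a duality gap $\varepsilon$ in the equilibrium problem and bounding the bar volumes from below by $o(\varepsilon)$. They proved that limits of KKT points of the approximations satisfy a Fritz–John system. We observe that this system holds at every feasible point, and we replace it with conditions in which the objective has multiplier one.

For one load case, and without any constraint qualification, we prove that every limit of KKT points is C-stationary. Every limit of local minimizers, or of KKT points satisfying the weak second-order necessary condition, is M-stationary. Examples show that neither conclusion can be raised to the next level of stationarity. If the weights are bounded, limit points exist after a normalization of the displacements. For several load cases we prove a partial result under additional assumptions on the stress bounds and on the limit.

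KEY WORDS: topology optimization; stress singularity; unilateral contact; MPEC; vanishing constraints; stationarity

## 1. INTRODUCTION

Topology optimization of trusses in contact involves two kinds of switching. A stress constraint disappears together with its bar, and a contact force disappears when its node leaves the obstacle. Removing bars may also make the stiffness matrix singular. One therefore solves a sequence of regular sizing problems instead. These are non-convex, so it matters what can be said about limits of their stationary points.

Evgrafov and Patriksson [1] studied this question for a relaxation of the equilibrium constraint. We keep their problem and their relaxation, and strengthen their main result [1, Theorem 4.14]. Our Theorem 4.7 gives, for one load case, the conclusions that the general theory of relaxation methods obtains under constraint qualifications, but assumes none. The limiting truss may contain mechanisms, the gaps are arbitrary, stress bounds may be zero, and strict complementarity is not required.

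### 1.1. Equilibrium problem

The truss has $m$ bars, $n$ degrees of freedom and $r\ge0$ potential contacts. The data are a load $f\in\mathbb R^n$, gaps $g\in\mathbb R^r$, and matrices $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{r\times n}$ with rows $B_i$ and $C_j$. As in Reference [1], $CC^t$ is the identity. We choose units in which the Young modulus is one.

The variables $y=(x,s,\lambda,u)$ are the bar volumes, pseudo-forces, contact forces and displacements. We denote the componentwise product by $\circ$ and write
$$e=Bu,\qquad \gamma=g-Cu,\qquad K(x)=B^t\operatorname{diag}(x)B.$$
The truss is in equilibrium when
$$B^ts+C^t\lambda=f,\qquad \lambda\ge0,\qquad\gamma\ge0,\tag{1}$$
$$s=x\circ e,\qquad \lambda^t\gamma=0.\tag{2}$$
An *equilibrium displacement* for $x$ is a minimizer of $\frac12u^tK(x)u-f^tu$ subject to $Cu\le g$. The sum of the complementary and potential energies is
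$$G(y)=\sum_i\frac{s_i^2}{2x_i}+g^t\lambda+\frac12u^tK(x)u-f^tu .$$
For $x>0$ put $\sigma_i=s_i/x_i$ and $\rho=\sigma-e$. Under (1),
$$G(y)=\frac12\sum_ix_i\rho_i^2+\lambda^t\gamma.\tag{3}$$

### 1.2. Weight minimization problem

Let $\Sigma_i=[\underline\sigma_i,\bar\sigma_i]$ be bounded intervals containing zero. The stress constraints are
$$\underline\sigma_ix_i\le s_i\le\bar\sigma_ix_i,\qquad i=1,\dots,m.\tag{4}$$
With $w(x)=\sum_ix_i$, the original problem and its relaxation are
$$(\mathcal W)\qquad\min w(x)\quad\text{s.t. (1), (2), (4)},\quad x\ge0,$$
$$(\mathcal W^{\varepsilon,\delta})\qquad\min w(x)\quad\text{s.t. (1), (4)},\quad G(y)\le\varepsilon,\quad x_i\ge\delta\ \ (i=1,\dots,m).$$
Following Reference [1], all parameter sequences are positive and satisfy
$$\varepsilon_k\to0,\qquad\delta_k/\varepsilon_k\to0.\tag{5}$$

### 1.3. Degeneracy of the Fritz–John conditions

Theorem 4.14 of Reference [1] states that a limit of KKT points of $(\mathcal W^{\varepsilon_k,\delta_k})$ is feasible in $(\mathcal W)$ and satisfies the non-smooth Fritz–John conditions for the formulation in which $G\le0$ replaces (2).

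The second assertion follows from the first. Indeed, let $y$ be feasible. The closed convex function $s'^2/(2x')$ is bounded below by $e_is'-e_i^2x'/2$, with equality at $(x_i,s_i)$. Also $K(x)u-f=-C^t\lambda$. Hence $(0,Bu,g,-C^t\lambda)$ is a limiting subgradient of $G$ at $y$. It is cancelled by giving the three constraints in (1) the multipliers $-u$, $\gamma$ and $\lambda$, and the objective the multiplier zero. Thus these conditions exclude no feasible point. The same phenomenon is known for value function constraints in bi-level programming [2].

## 2. PREVIOUS RESULTS

The relaxation of stress constraints is due to Cheng and Guo [3]. Convergence of its global solutions was proved by Petersson [4] and extended to unilateral constraints by Patriksson and Petersson [5]. Achtziger [6] conjectured, as reported in Reference [1], that global solutions of contact-free problems with stress and local buckling constraints are KKT points.

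Achtziger and Kanzow [7] later placed stress constraints in the class of mathematical programs with vanishing constraints (MPVC). Hoheisel *et al.* [8] compare four relaxations for this class. For example, they obtain T-stationary limits under MPVC-MFCQ for the global relaxation and under MPVC-CPLD for the local one. Niederer *et al.* [9] treat blocks of vanishing constraints, which arise from several loads, and obtain strong stationarity under a Guignard qualification. The convergence theorems in these two papers assume a qualification, and their models do not include contact.

## 3. PREVIOUS METHODS FOR GENERAL MPEC PROBLEMS

For mathematical programs with equilibrium constraints (MPEC), Scholtes [10] proved under MPEC-LICQ that his regularization has C-stationary limits, and M-stationary limits under a second-order condition. The first conclusion holds under MPEC-MFCQ [11]. A different regularization gives M-stationarity under MPEC-CPLD [12]. Andreani *et al.* [13] and Ramos [14] identified the weakest qualifications that permit a passage to the limit in certain approximate stationarity systems.

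The closest recent work is that of Bai *et al.* [15], on a regularized gap function for bi-level programs. They allow the multiplier of the gap constraint to be unbounded and prove C-stationarity of the limits under MPEC-MFCQ, together with MFCQ on both levels. They obtain M-stationarity for a modified penalty scheme.

These results cover much more general data than ours, and some allow inexact solutions. They do not yield Theorem 4.7, because for $(\mathcal W)$ approximate C-stationarity does not imply even weak stationarity (Example 5.1).

## 4. ANALYSIS OF THE RELAXATION

### 4.1. Motivation and tools

We shall not prove that the multipliers converge. We bound only certain combinations of them, and show that they solve a *fixed* linear system with errors tending to zero. The following standard facts will be used.

**(L1)** A solvable finite system of linear equations and weak inequalities has a solution whose norm is at most a constant times the norm of the right-hand side. The constant depends only on the coefficient matrix [16].

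**(L2)** If such a system can be satisfied with arbitrarily small errors, then it is solvable. This is the closedness of finitely generated cones.

**(A1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of non-empty sets has a semialgebraic selection. Each point in the closure of a semialgebraic set is the limit of a semialgebraic curve in the set [17, 18].

**(A2)** A semialgebraic function $\phi$ of one variable is piecewise $C^1$ and piecewise monotone. Near $0^+$ it either vanishes identically or satisfies $\phi(t)\sim ct^p$ and $t\phi'(t)/\phi(t)\to p$, with $c\ne0$ and $p$ rational [17, 18]. In particular, $t\phi'(t)\to0$ if $\phi$ is bounded.

Our sign pattern arguments are modelled on the bounds of Stewart [19] and Todd [20] for scaled projections. Differentiation along semialgebraic curves is the usual route to Sard-type theorems in optimization; see Bolte *et al.* [21].

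**Lemma 4.1 (Sign patterns)**

Let $\xi^k$ belong to a subspace $V$ of a Euclidean space, and let $t_k\ge0$. Along a subsequence, there is a fixed $\hat\xi\in V$ such that:

(i) if $\hat\xi_i=0$, then $\xi^k_i=O(t_k)$;

(ii) if $\hat\xi_i\neq0$, then $\hat\xi_i\xi_i^k>0$ and $t_k/\xi_i^k\to0$.

Moreover, $\xi^k=\tilde\xi^k+O(t_k)$, where $\tilde\xi^k\in V$ vanishes wherever $\hat\xi$ does.

*Proof*

Pass to a subsequence on which each coordinate has constant sign, and either is $O(t_k)$ or is non-zero with $t_k/\xi_i^k\to0$. Let $\Theta$ index the coordinates of the first kind. By (L1), there are $\tilde\xi^k\in V$ vanishing on $\Theta$ with $\xi^k-\tilde\xi^k=O(t_k)$. Take $\hat\xi=\tilde\xi^{k_0}$ for one sufficiently large $k_0$. ∎

### 4.2. Optimality system of the relaxed problem

Give the objective the multiplier $\mu_0\in\{0,1\}$. Let $\mu,\nu,\zeta,\eta\ge0$ be multipliers complementary to $G\le\varepsilon$, $x_i\ge\delta$, $\lambda\ge0$ and $\gamma\ge0$, respectively. Let $\alpha_i$ be the upper stress multiplier minus the lower one, so that $\alpha_i$ lies in the normal cone $N_{\Sigma_i}(\sigma_i)$. Write the multiplier of the equation in (1) as $-(v+\mu u)$, and set
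$$z=Bv,\qquad\beta=-Cv,\qquad q=\mu\,x\circ\rho,\qquad\theta=\eta-\mu\lambda .$$
Stationarity with respect to $s$, $x$, $\lambda$ and $u$ becomes
$$z=\mu\rho+\alpha,\tag{6a}$$
$$\nu_i=\mu_0+\frac\mu2(e_i^2-\sigma_i^2)-\alpha_i\sigma_i=\mu_0-\sigma_iz_i+\frac\mu2\rho_i^2,\tag{6b}$$
$$\beta=\zeta-\mu\gamma,\tag{6c}$$
$$B^tq=C^t\theta.\tag{6d}$$
A *solution of* (6) is a feasible point with such multipliers. KKT points correspond to $\mu_0=1$.

We record three consequences. For $\tau\in\Sigma_i$ we have $\alpha_i(\sigma_i-\tau)\ge0$. Taking $\tau=0$ gives
$$0\le\nu_i\le\mu_0+\mu e_i^2/2.\tag{7}$$
For general $\tau\in\Sigma_i$,
$$\mu_0-\tau z_i=\nu_i+\alpha_i(\sigma_i-\tau)+\frac\mu2\big[(\sigma_i-\tau)^2-(e_i-\tau)^2\big]\ge-\frac\mu2(e_i-\tau)^2.\tag{8}$$
Finally, complementarity gives
$$\beta_j\theta_j=\zeta_j\eta_j+\mu^2\lambda_j\gamma_j\ge0.\tag{9}$$

Let $T$ be the subspace of directions $d=(d_x,d_s,d_\lambda,d_u)$ that preserve the linear equations and keep all active linear inequalities active. Put $T_0=\{d\in T\mid\nabla G^td=0\}$. The Hessian of $G$ is the bilinear form $H$ determined by
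$$H[d,d]=\sum_i\frac{(d_{s_i}-\sigma_id_{x_i})^2}{x_i}+2(d_x\circ e)^tBd_u+d_u^tK(x)d_u.\tag{10}$$
A KKT point is a *second-order point* if it has multipliers for which $\mu H$ is positive semidefinite on $T_0$.

We denote the space of self-equilibrated forces by
$$\mathcal N=\{(p,\pi)\in\mathbb R^m\times\mathbb R^r\mid B^tp+C^t\pi=0\}.$$

### 4.3. Bounds on displacements and multipliers

Boundedness of the displacements is an assumption in Reference [1]. The next result removes it.

**Proposition 4.2 (Bounded displacements)**

There is a constant $M_0$, depending only on the data, with the following property. In any solution of (6), $u$ can be replaced by an equilibrium displacement of norm at most $M_0$ so that (6) still holds with the same $\mu_0$ and $\mu$. Second-order points remain second-order points. No replacement is needed if $\mu>0$ and
$$\{h\mid Bh=0,\ Ch\le0\}=\{0\}.\tag{11}$$

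*Proof*

If $\mu>0$, equation (6d) reads $K(x)u+C^t(\eta/\mu)=f$, so $u$ is an equilibrium displacement. If $\mu=0$, replace $u$ by an equilibrium displacement. One exists, because its defining convex quadratic program is feasible and, by (3), bounded below. This replacement does not increase $G$. It preserves (6), since (6d) forces $\eta=0$.

Let $\hat\lambda\ge0$ be the equilibrium contact force. Then
$$\big(x\circ(e-\sigma),\ \hat\lambda-\lambda\big)\in\mathcal N .$$
Fix in advance one representative of each of the finitely many sign patterns occurring in $\mathcal N$, and let $(p,\pi)$ represent this vector. If $\pi_j>0$, then $\hat\lambda_j>0$ and $\gamma_j=0$. Hence $\pi^t\gamma\le0$. Since $p^te+\pi^t(g-\gamma)=0$,
$$\sum_i|p_i|\,|e_i-\sigma_i|=p^t(e-\sigma)\le-p^t\sigma-\pi^tg .$$
Also $e_i=\sigma_i$ whenever $p_i=0$. As $\sigma_i\in\Sigma_i$, this bounds $e$ in terms of the data.

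Under (11), homogeneity and compactness give $\|u\|\le c(\|Bu\|+\|(Cu)_+\|)$, so $u$ is bounded as well.

In general, (L1) gives a uniformly bounded $\hat u$ with $B\hat u=e$, $C\hat u\le g$, and $C_j\hat u=g_j$ whenever $\gamma_j=0$. This is again an equilibrium displacement. Replace $u$ by $\hat u$ and $v$ by $v-\mu(\hat u-u)$. Then (6), $G$, $\nabla G$ and $H$ are preserved, and $T$ can only shrink. ∎

**Lemma 4.3 (Curves of solutions)**

Let $y^k\to y^*$ be solutions of (6) with fixed $\mu_0$, with $\mu_k>0$, and with parameters satisfying (5). Suppose that the parameters, points and multipliers satisfy a given semialgebraic condition. Then there is a semialgebraic $C^1$ curve of solutions satisfying that condition, parameterized by small $\varepsilon>0$, on which the active set is constant and
$$\mu>0,\qquad y\to y^*,\qquad\delta/\varepsilon\to0,\qquad\varepsilon\delta'=O(\delta).$$
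If $\mu_k\to\infty$, the curve can be chosen with $\mu\to\infty$.

*Proof*

Map the set of solutions in question to the variables $(\varepsilon,\delta/\varepsilon,y)$, adding the coordinate $1/\mu$ if $\mu_k\to\infty$. By (A1), select a curve in the image that tends to the limit of the given sequence, and select multipliers along it. By (A2), after shortening the curve we can use $\varepsilon$ as parameter, and the remaining assertions hold. ∎

**Proposition 4.4 (Growth of the gap multiplier)**

If $y^k$ is a bounded sequence of solutions of (6) with parameters satisfying (5), then $\mu_k\varepsilon_k\to0$.

*Proof*

Otherwise, apply Lemma 4.3 to a convergent subsequence and the condition $\mu\varepsilon\ge c>0$. On the resulting curve $G=\varepsilon$. Multiplying the gradient of the Lagrangian by $y'$ gives
$$\mu_0w'+\mu-\delta'\sum_i\nu_i=0 .$$
Here $\delta'\to0$, and $\sum_i\nu_i=O(1+\mu)$ by (7). Therefore $(1-o(1))\mu\varepsilon\le|\varepsilon w'|+o(1)$. The right-hand side tends to zero by (A2), a contradiction. ∎

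### 4.4. Regularity of $(\mathcal W^{\varepsilon,\delta})$

The relaxed problem can be irregular for a particular $\varepsilon$ [1, Example 4.8]. At bounded weight, this does not happen for small parameters.

**Proposition 4.5**

For every $M$, the following holds when $\varepsilon$ and $\delta/\varepsilon$ are sufficiently small. At each feasible point with $w\le M$ and $G=\varepsilon$, some direction $d$ feasible for the linear constraints satisfies $\nabla G^td<0$. Every local minimizer with $w\le M$ is a second-order point.

*Proof*

If no such direction exists, Farkas' lemma gives a solution of (6) with $\mu_0=0$ and $\mu>0$. We scale it so that $\mu\varepsilon=1$. A bound on $w$ bounds $x$, $s$ and $\lambda=C(f-B^ts)$. By Propositions 4.2 and 4.4, such solutions cannot exist along a sequence satisfying (5). This proves the first claim, which is a constraint qualification. Hence a local minimizer $y$ is a KKT point.

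The second-order condition is trivial if $\mu=0$, so let $\mu>0$. If $T_0\ne T$, it is the classical necessary condition on the manifold $\{G=\varepsilon\}\cap(y+T)$.

If $T_0=T$, then $w$ is constant on $y+T$. Suppose that $H[d,d]<0$ for some $d\in T$. For small $t\neq0$, the point $y+td$ is then a local minimizer with $G<\varepsilon$. It therefore minimizes $w$ under the linear constraints alone. So does $y$, which consequently has multipliers with $\mu=0$. ∎

### 4.5. Optimality conditions for $(\mathcal W)$

At a feasible point of $(\mathcal W)$, let $I=\{i\mid x_i>0\}$ be the set of *present* bars. Among the *absent* bars we distinguish
$$I_0=\{i\notin I\mid e_i\in\operatorname{int}\Sigma_i\},\qquad I_b=\{i\notin I\mid e_i\in\partial\Sigma_i\}.$$
A contact is *grazing* if $\lambda_j=\gamma_j=0$. A bar is *braced* if its row of $B$ lies in the span of the rows $B_i$, $i\in I$, and $C_j$, $\lambda_j>0$. All bars are braced if $K(x)$ is non-singular.

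For multipliers $(v,a,\theta)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^r$, put $\kappa_i=1-e_iB_iv$ and $\beta=-Cv$. The vectors $\kappa$ and $\beta$ are the gradients of $w-v^t(K(x)u+C^t\lambda-f)$ with respect to $x$ and $\lambda$. The point is *weakly stationary* if some multipliers satisfy
$$K(x)v=B^ta+C^t\theta,\tag{12a}$$
$$a_i\in N_{\Sigma_i}(e_i)\ \text{ if }e_i\in\Sigma_i,\qquad a_i=0\ \text{ otherwise},\tag{12b}$$
$$\kappa_i=0\ \ (i\in I),\qquad\kappa_i\ge0\ \ (i\in I_0),\tag{12c}$$
$$\beta_j=0\ \text{ if }\lambda_j>0,\qquad\theta_j=0\ \text{ if }\gamma_j>0.\tag{12d}$$
The stronger notions add the following requirements.

| | for $i\in I_b$ | for grazing $j$ |
|---|---|---|
| C-stationary | $a_i=0$ or $\kappa_i\le0$ | $\beta_j\theta_j\ge0$ |
| M-stationary | $a_i\kappa_i=0$ | $\beta_j\theta_j=0$ or $\beta_j,\theta_j>0$ |
| strongly stationary | $a_i=0$ and $\kappa_i\ge0$ | $\beta_j,\theta_j\ge0$ |

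These are the standard notions [8, 22]. In the MPVC literature the first is called T-stationarity. Strong stationarity is equivalent to the KKT conditions for $(\mathcal W)$.

**Proposition 4.6**

Every local minimizer of $(\mathcal W)$ is strongly stationary.

*Proof*

We have $e_i\ne0$ for $i\in I$, since otherwise $x_i$ could be decreased.

First fix $u$. Then $(x,\lambda)\ge0$ minimizes $w$ subject to $B^t(x\circ e)+C^t\lambda=f$, with $x_i=0$ if $e_i\notin\Sigma_i$ and $\lambda_j=0$ if $\gamma_j>0$. Linear programming duality gives a vector $v$ satisfying all the requirements on $\kappa$ and $\beta$.

Next fix $(s,\lambda)$. Then $u$ locally minimizes $\sum_{i\in I}s_i/(B_iu)$ subject to $B_iu\in\Sigma_i$ for $i\in I$ and $Cu\le g$, with equality where $\lambda_j>0$. These constraints are linear. Hence there are $a$ and $\theta$, satisfying all the requirements on them, such that
$$\sum_{i\in I}s_ie_i^{-2}B_i^t=B^ta+C^t\theta .$$
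Since $s_ie_i^{-2}=x_iB_iv$ for $i\in I$, this is (12a). ∎

Thus the assertion of Achtziger's conjecture holds for one load and stress constraints, even with contact. Without contact, the link between the single-load problem and linear programming is classical [23].

### 4.6. Convergence of stationary points

**Theorem 4.7**

Assume (5), and let $y^k$ be KKT points of the single-load problems $(\mathcal W^{\varepsilon_k,\delta_k})$.

(a) If $w(x^k)$ is bounded, then $\{y^k\}$ is bounded after the replacement of displacements in Proposition 4.2.

(b) Every limit point of $\{y^k\}$, with or without that replacement, is feasible and C-stationary for $(\mathcal W)$.

(c) If the $y^k$ are second-order points or local minimizers, then every limit point is M-stationary. Its multipliers can be chosen with $a_i=0$ for all absent bars and $\kappa_i\ge0$ for all braced bars in $I_b$. In particular, the limit is a KKT point of $(\mathcal W)$ if it has no grazing contact and all its bars in $I_b$ are braced.

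*Proof of (a) and (b)*

Part (a) follows from (4), the identity $\lambda=C(f-B^ts)$ and Proposition 4.2.

For (b) we suppress the index $k$ and pass to subsequences freely. We may assume that $y\to y^*$ and $\sigma\to\sigma^*$. We may also assume that the active set is constant, as are the signs of $\mu$ and of the components of $\alpha,\nu,\zeta,\eta,\beta,\theta$. The index sets of Section 4.5 refer to $y^*$.

By (3) and Proposition 4.4,
$$x_i\rho_i^2\le2\varepsilon,\qquad\lambda^t\gamma\le\varepsilon,\qquad\mu\varepsilon\to0.\tag{13}$$
Thus $x\circ\rho\to0$, and $y^*$ is feasible. Moreover,
$$\sigma_i^*\ne e_i^*\quad\Longrightarrow\quad i\notin I\ \text{ and }\ q_i\to0.\tag{14}$$

*Step 1: contacts.* If $\gamma_j^*>0$, then $\theta_j=-\mu\lambda_j\to0$ by (13). Now let $\lambda_j^*>0$, so that $\zeta_j=0$. If $\mu>0$, then (6d) gives $\eta/\mu=\lambda+CB^t(x\circ\rho)\to\lambda^*$, and hence $\gamma_j=0$. In all cases,
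$$\lambda_j^*>0\quad\Longrightarrow\quad\mu\gamma_j=0\ \text{ and }\ \beta_j=0.\tag{15}$$

*Step 2: present bars are strained.* By (6b), (7), (13) and $x_i\nu_i=\delta\nu_i$,
$$x_i\sigma_iz_i\to x_i^*\qquad\text{for all }i.\tag{16}$$
Multiply (6d) by $u-u^*$. Since $\eta_j>0$ implies $\gamma_j=\gamma_j^*=0$, we get
$$q^t(e-e^*)=\mu\lambda^t(\gamma-\gamma^*).$$
The right-hand side tends to zero, because eventually $|\gamma_j-\gamma_j^*|\le\gamma_j$.

On the left, the terms with $\sigma_i^*\ne e_i^*$ tend to zero by (14). If $\alpha_i\ne0$, then $\sigma_i$ is a fixed endpoint of $\Sigma_i$, so $\alpha_i(\sigma_i-\sigma_i^*)=0$ for every $i$. Each remaining term therefore satisfies
$$q_i(e_i-e_i^*)=x_iz_i(\sigma_i-\sigma_i^*)-\mu x_i\rho_i^2 .$$
By (13) and (16), this tends to zero if $\sigma_i^*\ne0$, and to $x_i^*$ if $\sigma_i^*=0$. These non-negative limits sum to zero. Consequently,
$$e_i^*\ne0\quad\text{and}\quad z_i\to1/e_i^*\qquad(i\in I).\tag{17}$$

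*Step 3: absent bars.* Apply Lemma 4.1 to $(s-s^*,\lambda-\lambda^*)\in\mathcal N$ with $t_k=\delta_k$, and call the resulting vector $(p,\pi)$. Call an absent bar *thin* if $p_i=0$ and *thick* otherwise. We claim that
$$x_i\rho_i=O(\delta)\ \text{ for thin bars};\qquad z_i=O(1)\ \text{ and }\ \sigma_i^*\ne0\ \text{ for thick bars}.\tag{18}$$

For a thin bar, $s_i=O(\delta)$. The claim is clear if $x_i=\delta$. Otherwise $\nu_i=0$, and (6b) gives $\sigma_i\ne0$. If $\alpha_i\ne0$, then $\sigma_i$ is a fixed non-zero endpoint, so $x_i=O(\delta)$. If $\alpha_i=0$, then (6b) gives $|e_i|<|\sigma_i|$, so $|x_i\rho_i|\le2|s_i|$.

For a thick bar, $x_i/\delta\to\infty$ by (4). Hence $\nu_i=0$ and $\sigma_iz_i\ge1$, so $p_iz_i>0$. If $\lambda_j^*=0$ and $\pi_j\ne0$, then $\pi_j>0$ and $\lambda_j>0$, whence $C_jv=\mu\gamma_j\ge0$. The identity $p^tz+\pi^tCv=0$, together with (15) and (17), now gives
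$$\sum_{i\text{ thick}}|p_iz_i|\le-\sum_{i\in I}p_iz_i=O(1).$$
Since $\sigma_iz_i\ge1$, this proves (18).

*Step 4: passage to the limit.* Define $a=x^*\circ z-q$ and $\kappa_i=1-e_i^*z_i$. By (6d), equation (12a) at $y^*$ holds exactly.

Let $A$ be the set of present or thick bars with $\sigma_i^*=e_i^*$ and $\alpha_i\ne0$. For present and thick bars, (17) and (18) give
$$a_i=x_i\alpha_i+(x_i^*-x_i)z_i=x_i\alpha_i+o(1).$$
For thin bars, $a_i=-q_i=O(\mu\delta)$. Together with (14), this shows that $a_i\to0$ for $i\notin A$. For $i\in A$ we have $\sigma_i=e_i^*$ and $\nu_i=0$. Hence $a_i\in N_{\Sigma_i}(e_i^*)+o(1)$ and $\kappa_i=-\mu\rho_i^2/2\le0$.

By (17), $\kappa_i\to0$ on $I$. For $i\in I_0$, eventually $e_i\in\Sigma_i$, and (8) gives $e_iz_i\le1$. If $e_i^*\ne0$, then $\kappa_i\ge1-e_i^*/e_i\to0$. If $e_i^*=0$, then $\kappa_i=1$.

Consider the following fixed linear system in $(v,a,\theta)$:

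- conditions (12) at $y^*$;
- $a_i=0$ for $i\notin A$, and $\kappa_i\le0$ for $i\in A$;
- for each grazing $j$, membership of $(\beta_j,\theta_j)$ in one of the quadrants $\pm\mathbb R^2_+$, chosen by (9) to contain this pair along the sequence.

We have satisfied this system with errors tending to zero. By (L2) it has a solution, so $y^*$ is C-stationary. ∎

*Proof of (c)*

By Proposition 4.5 it suffices to treat second-order points. We show that further linear conditions hold with vanishing errors, so that they can be added to the system of Step 4. By (8),
$$\kappa_i\ge-\frac\mu2(e_i-e_i^*)^2\qquad(i\in I_b).\tag{19}$$

Suppose first that $\mu$ is bounded along a subsequence. Then $q\to0$ and the right-hand side of (19) tends to zero. At grazing contacts, $\beta_j\ge-\mu\gamma_j\to0$ and $\theta_j\ge-\mu\lambda_j\to0$. Thus $y^*$ is strongly stationary.

Suppose now that $\mu\to\infty$. The second-order condition is semialgebraic, and the conclusion concerns only $y^*$. We may therefore take our sequence on a curve of second-order points given by Lemma 4.3. Steps 1–4 apply to this sequence. On the curve, $G=\varepsilon$ and $T$ is constant.

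*Step 5: the gap concentrates on present bars.* We prove that
$$G_0:=\frac12\sum_{i\notin I}x_i\rho_i^2+\lambda^t\gamma=o(\varepsilon).\tag{20}$$

Put $Y=\varepsilon y'$ and $\omega=-\varepsilon\mu'/\mu$. By (A2), $\omega\to\omega_0>0$. For fixed $d\in T$, the quantity $\mu\nabla G^td=-\nabla w^td$ is constant. Differentiating it and the identity $G=\varepsilon$, we obtain
$$H[Y,d]=\omega\nabla G^td\quad(d\in T),\qquad\nabla G^tY=\varepsilon.\tag{21}$$
The gradient $\nabla G$ is bounded on the curve, so $HY=\varepsilon(\nabla G)'\to0$ by (A2).

The vector $Y$ satisfies the equations defining $T$, except that $Y_{x_i}=\varepsilon\delta'=O(\delta)$ at active lower bounds. These equations do not couple $d_u$ with the other components. By (L1), we can write $Y=Z+R$ with $Z\in T$, $R=O(\delta)$ and $R_u=0$. Since $x_i\ge\delta$, formula (10) gives $H[R,R]=O(\delta)$. Therefore
$$\nabla G^tZ=\varepsilon+O(\delta),\qquad H[Z,Z]=H[Y,Z]-H[R,Y]+H[R,R]=\omega\varepsilon+O(\delta).\tag{22}$$

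We construct a second direction $D$, which moves material at constant stress. The last assertion of Lemma 4.1, applied as in Step 3, gives
$$(D_s,D_\lambda)=(s-s^*,\lambda-\lambda^*)+O(\delta),\qquad(D_s,D_\lambda)\in\mathcal N,$$
vanishing wherever $(p,\pi)$ does. Put $D_u=0$. Put $D_{x_i}=0$ for thin bars and $D_{x_i}=D_{s_i}/\sigma_i$ for all other bars. The denominators stay away from zero by (17) and (18).

Then $D_s=\sigma\circ D_x$. Bars at the lower bound are thin, and $\lambda_j=0$ implies $\pi_j=0$. Hence $D\in T$. With $P=\nabla G^tD$, formulas (10) and (21) give
$$H[D,D]=H[D,R]=0,\qquad H[D,Z]=\omega P .$$
The direction $d=D-(P/\nabla G^tZ)Z$ lies in $T_0$. By (22),
$$0\le H[d,d]=-(\omega_0+o(1))\,P^2/\varepsilon .$$
Thus $P=0$ for all large $k$.

On the other hand, subtracting $e^tD_s+(Cu)^tD_\lambda=0$ from the expression for $P$ gives
$$P=\frac12\sum_iD_{x_i}\rho_i^2+\gamma^tD_\lambda .$$
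For present bars, $D_{x_i}\to0$ and $\rho_i^2=O(\varepsilon)$. For thick bars, $D_{x_i}=x_i+O(\delta)$. For thin bars, $x_i\rho_i^2=O(\delta)$. By (15), $\gamma^tD_\lambda=\gamma^t\lambda+O(\delta)$. Hence $P=G_0+o(\varepsilon)$, which proves (20).

*Step 6: $\mu^2\varepsilon$ is bounded.* We may assume that each contact satisfies either $\gamma_j=O(\sqrt\varepsilon)$ or $\gamma_j/\sqrt\varepsilon\to\infty$. Let $J$ be the first group. The system
$$B_ih=-\rho_i\quad(i\in I\cap A),\qquad C_jh=-\gamma_j\quad(j\in J)$$
is solved by $u-u^*$. By (L1) it has a solution $h=O(\sqrt\varepsilon)$.

Multiply (6d) by this $h$. For large $k$ we have $|\theta_jC_jh|\le\mu\lambda_j\gamma_j$ for every $j$, so $\theta^tCh=o(\mu\varepsilon)$ by (20). For absent bars, $|q_i|\le\mu\sqrt{2x_i\varepsilon}=o(\mu\sqrt\varepsilon)$. For $i\in I\setminus A$, $q_i=x_iz_i=O(1)$, so both $q_iB_ih$ and $q_i\rho_i$ are $O(\sqrt\varepsilon)$. It follows that
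$$2\mu(\varepsilon-G_0)=\sum_{i\in I}q_i\rho_i=O(\sqrt\varepsilon)+o(\mu\varepsilon).$$
By (20),
$$\mu=O(\varepsilon^{-1/2}).\tag{23}$$

Consequently $a_i=-q_i\to0$ for every absent bar. At a grazing contact where $\beta_j$ and $\theta_j$ are both negative, we have $\gamma_j,\lambda_j>0$ and hence $\zeta_j=\eta_j=0$. Then $\beta_j\theta_j=\mu^2\lambda_j\gamma_j\to0$ by (20) and (23). One factor tends to zero along a subsequence. Adding the corresponding equations to the system of Step 4 proves M-stationarity, with $a_i=0$ outside $I$.

*Step 7: braced bars.* Let $U$ be the fixed subspace of vectors $h$ with $B_ih=0$ for $i\in I\cap A$ and $C_jh=0$ whenever $\gamma_j=0$. For $h\in U$, the direction $d=(0,0,0,h)$ lies in $T_0$, because $\nabla_uG=-C^t\eta/\mu$.

The form $H$ is positive semidefinite on $T_0$, and $D\in T_0$ satisfies $H[D,D]=0$. Hence $0=H[D,d]=(D_x\circ e)^tBh$. Using $(D_s,D_\lambda)\in\mathcal N$ and (6d), respectively, we obtain
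$$(D_x\circ\rho)^tBh=-D_\lambda^tCh,\qquad(x\circ\rho)^tBh=-\lambda^tCh .$$

Subtract these equations and multiply by $\mu$. On the right, $\lambda-D_\lambda=\lambda^*+O(\delta)$, and $(\lambda^*)^tCh=0$ by (15). On the left, $(x_i-D_{x_i})\rho_i$ equals $s_i^*\rho_i/\sigma_i+O(\delta)$ for $i\in I$ and is $O(\delta)$ otherwise. For $i\in I\setminus A$, (6a) and (6b) give $\mu\rho_i=1/\sigma_i+O(\mu\varepsilon)$. In view of (23),
$$\sum_{i\in I}s_i^*\sigma_i^{-2}B_ih=O(\sqrt\varepsilon)\|h\|\qquad(h\in U).$$
Letting $k\to\infty$ for fixed $h$ shows that the same sum with $e_i^*$ in place of $\sigma_i$ is zero.

Define, for $i\in I$,
$$\phi_i=s_i^*\big(\sigma_i^{-2}-(e_i^*)^{-2}\big),\qquad\Delta_i=\sigma_i-e_i^* .$$
By (L1), $\phi^tb=O(\sqrt\varepsilon)\|b\|$ for all $b$ in the subspace $\{(B_ih)_{i\in I}\mid h\in U\}$. The vector $u-u^*$ satisfies the equations of $U$ up to $O(\sqrt\varepsilon)$, and $\rho_i=O(\sqrt\varepsilon)$ on $I$. So $\Delta$ lies within $O(\sqrt\varepsilon)$ of that subspace. Since $\phi=O(\|\Delta\|)$, we conclude that $\phi^t\Delta=O(\sqrt\varepsilon)\|\Delta\|$.

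However, $\phi_i=-\big(2x_i^*(e_i^*)^{-2}+o(1)\big)\Delta_i$, so $|\phi^t\Delta|\ge c\|\Delta\|^2$ with $c>0$. Hence $\Delta=O(\sqrt\varepsilon)$.

Thus $e_i-e_i^*=O(\sqrt\varepsilon)$ for present bars and, by (15), for all braced bars. For these bars the right-hand side of (19) tends to zero. We add the inequalities $\kappa_i\ge0$ for braced $i\in I_b$ to the linear system and apply (L2). ∎

### 4.7. Several load cases

With loads $f_1,\dots,f_L$, each load has its own state and its own constraint $G_\ell\le\varepsilon$ [1, Remark 4.1]. The definitions of Section 4.5 change as follows.

- We set $\kappa_i=1-\sum_\ell e_{i\ell}B_iv_\ell$ and $a_i=(a_{i\ell})_\ell$.
- An absent bar belongs to $I_0$ if all its strains are interior to $\Sigma_i$. It belongs to $I_b$ if all are in $\Sigma_i$ and at least one is an endpoint. For the other absent bars we require $a_i=0$.
- A bar is braced if it is braced for every load.

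The remaining conditions are imposed load by load.

**Theorem 4.8**

Suppose that $\underline\sigma_i<0<\bar\sigma_i$ for all $i$, and multiply all stress bounds by a factor $t>0$. There is a finite set $\mathcal E$, empty if $r=0$ or $g=0$, such that the following holds for $t\notin\mathcal E$.

Let $y^*$ be a limit of KKT points of the relaxed problems under (5), and suppose that all its bars in $I_b$ are braced. Then $y^*$ is feasible and satisfies all conditions of C-stationarity, except possibly $\kappa_i\ge0$ for unbraced bars in $I_0$. In particular, $y^*$ is C-stationary if $K(x^*)$ is non-singular.

*Proof*

Equations (6a), (6c), (6d) and (9) hold for each load. In (6b), (7) and (8), the load-dependent terms are summed over $\ell$. The proof of Proposition 4.4 applies with $\mu=\sum_\ell\mu_\ell$. Feasibility and Step 1 above follow as before. We keep the subsequence conventions and put
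$$M_k=1+\sum_{i,\ell}x_i|\alpha_{i\ell}| .$$

We may assume that each bar satisfies either $x_i=O(\varepsilon)$ or $x_i/\varepsilon\to\infty$. In the first case $x_i\alpha_{i\ell}\to0$, because (6b) gives $\sum_\ell\alpha_{i\ell}\sigma_{i\ell}=O(1+\mu)$ and the stress bounds are non-zero. In the second case $\nu_i=0$ and $\sigma^*_{i\ell}=e^*_{i\ell}$ for all $\ell$. Let $A$ consist of the bars of the second kind with some $\alpha_{i\ell}\neq0$. Then $A\subset I\cup I_b$, so all bars in $A$ are braced.

Fix $\ell$ and apply Lemma 4.1 to $(Bv_\ell,Cv_\ell)$, obtaining a vector $(B\hat v,C\hat v)$. For any choice of $t_k$, (9) gives $\theta_\ell^tC\hat v\le0$. Hence (6a) and (6d) yield
$$\sum_ix_i|z_{i\ell}|\,|B_i\hat v|\le\sum_ix_i\alpha_{i\ell}B_i\hat v.\tag{24}$$
With $t_k=0$ we obtain $x_iz_{i\ell}=O(M_k)$. By (15), it follows that $z_{i\ell}=O(M_k)$ for all braced bars.

Now take $t_k=M_k$. Then $B_i\hat v=0$ for braced bars, so the right-hand side of (24) tends to zero. Each absent bar therefore satisfies either $x_iz_{i\ell}\to0$ or $z_{i\ell}=O(M_k)$. Consequently, for all bars,
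$$a_{i\ell}:=x_i^*z_{i\ell}-q_{i\ell}=x_i\alpha_{i\ell}+o(M_k).$$
By (6b) and (8), we also have $\kappa_i=o(M_k)$ on $I$, $\kappa_i\le o(M_k)$ on $A$, and $\kappa_i\ge-o(M_k)$ for braced $i\in I_0$. If $M_k$ has a bounded subsequence, we conclude by (L2) as in Step 4.

Otherwise divide by $M_k$. Along a subsequence $a/M_k$ has a non-zero limit, which we prescribe as an additional equation. By (L2), there are multipliers satisfying (12a), (12b), (12d) and
$$a\ne0,\qquad\sum_\ell e_{i\ell}B_iv_\ell=0\quad(i\in I).\tag{25}$$
Let $\mathcal E$ be the semialgebraic set of factors $t$ for which some feasible point has such multipliers. For these multipliers $\sum_\ell a_\ell^te_\ell>0$.

If $r=0$ or $g=0$, multiplying (12a) by $u_\ell$ and summing gives $\sum_\ell a_\ell^te_\ell=0$. Thus $\mathcal E$ is empty.

In general, if $\mathcal E$ were infinite, it would contain an interval. On a subinterval, (A1) and (A2) give a $C^1$ selection of points and multipliers whose components have constant signs. Differentiate $K(x)u_\ell+C^t\lambda_\ell=f_\ell$ with respect to $t$, multiply by $v_\ell$ and sum. The terms containing $x'$ and $\lambda_\ell'$ vanish by (25) and (12d). There remains
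$$0=\sum_\ell\big(a_\ell^te_\ell'+\theta_\ell^tCu_\ell'\big)=\frac1t\sum_\ell a_\ell^te_\ell ,$$
because $a_{i\ell}\ne0$ makes $e_{i\ell}$ proportional to $t$, and $\theta_{j\ell}\ne0$ makes $C_ju_\ell$ constant. This contradiction shows that $\mathcal E$ is finite. ∎

## 5. EXAMPLES

The first example shows why a general passage to the limit cannot replace the proof of Theorem 4.7.

**Example 5.1 (Approximate stationarity is insufficient)**

Let $r=0$ and $f=(1,0)$, and let $B$ have rows $(1,0)$, $(0,1)$ and $(1,-1)$. Take $\Sigma_1=\Sigma_2=[-1,1]$ and $\Sigma_3=[-\frac12,\frac12]$.

The feasible point $x=(2,0,0)$, $u=(\frac12,0)$ is not weakly stationary. Indeed, (12a) and (12b) give $(2v_1,0)=(a_3,-a_3)$, while (12c) requires $v_1=2$. Nevertheless, take
$$x=(2,4/k,0),\qquad u=(\tfrac12-\tfrac1k,-\tfrac1k),\qquad v=(2,-k),\qquad a=(0,0,4).$$
Then (12a) and (12b) hold, $\kappa_1=2/k$, $\kappa_2=0$ and $\kappa_3<0$. So the conditions of C-stationarity hold with vanishing errors along points converging to a non-stationary point. By Theorem 4.7, KKT points of the relaxation cannot converge there.

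The next two examples show that the conclusions of the theorem cannot be raised. Both work for any $\delta=o(\varepsilon)$.

**Example 5.2 (A limit that is not M-stationary)**

Let $r=0$, $B=(1,2)^t$, $f=1$ and $\Sigma_1=\Sigma_2=[-1,1]$. For small $t>0$, let $\tau\sim t^2/3$ be the smaller root of $\tau^2-(3-t)\tau+t^2=0$. Set
$$u=\frac{1+t}2,\qquad\sigma=(u+\tau,1),\qquad x_1=\frac1{\sigma_1+\tau/t},\qquad x_2=\frac{x_1\tau}{2t},$$
and $\varepsilon=G\sim t^3/6$. Substitution verifies (1) and (6), with
$$\mu_0=1,\qquad v=\frac1{u+\tau/2},\qquad\mu=\frac v\tau,\qquad\alpha=(0,2v+\mu t),\qquad\nu=0 .$$
The limit is $x=(2,0)$, $u=\frac12$. There (12) forces $v=2$, $a_2=2$ and $\kappa_2=-3$. Hence it is C-stationary but not M-stationary.

**Example 5.3 (A limit of local minimizers that is not a KKT point)**

Let $C$ be the $2\times2$ identity, $\Sigma_1=[-1,1]$, $\Sigma_2=[-2,2]$, and
$$B=-\begin{pmatrix}1&1\\2&3\end{pmatrix},\qquad f=(-3,-4),\qquad g=(-2,1).$$
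For small $t>0$ set
$$x=\Big(1,\frac{1-t/3}{1+3t}\Big),\qquad s=(1,1),\qquad\lambda=0,\qquad u=(-2,1-t),$$
and $\varepsilon=G\sim5t^2/9$. Then $e=(1+t,1+3t)$ and $x\circ\rho=(-t,t/3)$.

System (6) holds with $\mu_0=1$, $\nu=0$, $\alpha_2=0$ and
$$\mu=\frac2{\sigma_2^2-e_2^2}\sim\frac3t,\qquad z=\Big(1+\frac{\mu t^2}2,\ \mu\rho_2\Big),\qquad\eta=\Big(\frac{\mu t}3,0\Big).$$
The remaining multipliers satisfy $v\to(-2,1)$, $\alpha_1\to4$ and $\zeta\to(2,2)$.

All active inequalities have positive multipliers, and a critical direction can change only $u_2$. The Hessian (10) is positive in that direction, so these points are strict local minimizers.

In the limit both contacts are grazing. Condition (12c) forces $v=(-2,1)$, so $\beta_2=-1$. The limit is not strongly stationary.

## 6. CONCLUSIONS AND FURTHER RESEARCH

For stress-constrained weight minimization with one load and frictionless contact, the relaxation of Evgrafov and Patriksson needs no constraint qualification. Limits of its KKT points are C-stationary, and limits of its local minimizers are M-stationary. At bounded weight, the displacements can be chosen bounded, and the relaxed problems are regular for small parameters.

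Our results concern exact KKT points, and they do not cover displacement or buckling constraints. The theorem for several loads is also weaker than the single-load theorem: it requires non-zero stress bounds, may exclude finitely many scalings of them, and makes an assumption on the limit. We have not shown that these restrictions are necessary. Settling this, and finding tolerances under which inexact solutions have the same limits, are the natural next questions.
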